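\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\wh}{\widehat}

\title{Fully Coupled Nonlinear Mean-Field FBS$\Delta$Es:\\
Finite-Horizon Solvability under Domination--Monotonicity\\
by a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zheng, Meng and
Tang on finite-horizon, fully coupled mean-field forward--backward stochastic
difference equations. For globally Lipschitz coefficients that are square
integrable at the origin and satisfy domination--monotonicity conditions, the
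theorem asserts unique solvability, an a priori bound, and coefficient stability.
We show that the residual of the system becomes strongly monotone after
multiplication by one explicit matrix, the sum of a skew-symmetric matrix and a
diagonal matrix of geometric weights. All three conclusions follow from this
inequality and one application of Banach's theorem. No continuation is used, and
no auxiliary forward or backward equation is solved. The proof covers both
domination cases and both monotonicity orientations. Its constant is explicit and
depends only on the horizon, the Lipschitz bound, and the active coercivity
parameter.
\end{abstract}

\section{Introduction}
Coupled forward--backward systems appear as optimality conditions in stochastic
control and games. On horizons of arbitrary length, the usual way to solve them
under monotonicity assumptions is the continuation method of Hu and
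Peng~\cite{HP}, Yong~\cite{Yong}, and Peng and Wu~\cite{PW}. Yu~\cite{Yu}
introduced the domination--monotonicity conditions, which allow the coercivity to
degenerate, and Tian and Yu~\cite{TY} extended them to mean-field equations.

The theory of monotone forward--backward stochastic difference equations
(FBS$\Delta$Es) has followed the same route. Ji and Liu~\cite{JL} used
continuation under classical monotonicity. Niu, Meng, Li and Tang~\cite{NMLT} used
it under domination--monotonicity, and Ma, Li and Meng~\cite{MLM} treated the
infinite horizon. The law-dependent systems of Reisinger, Stockinger and
Zhang~\cite{RSZ} and of Wang~\cite{Wang} are also solved by continuation.

Other methods are available under different hypotheses. Direct contraction in
exponentially weighted norms works for weak coupling~\cite{PT} and, on an infinite
horizon, under a threshold condition on the discount~\cite{CZ}. In continuous time
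with additive noise, Meynard~\cite{Mey} describes solutions through monotone
variational inequalities in a Hilbert space and computes them by extragradient
methods. Evaluating his operator involves solving a forward and a backward
equation. Keyworth~\cite{Key} also lifts a continuous-time system to a Hilbert
space, and obtains existence by continuation from an affine system.

The closest work is that of Zheng, Meng and Tang~\cite{ZMT}, whose main theorem
covers nonlinear FBS$\Delta$Es with first-moment interactions under Lipschitz and
domination--monotonicity conditions. To our knowledge, their continuation argument
is the only earlier proof of it. We prove the same theorem, without using any
lemma of~\cite{ZMT}, from two observations.
\begin{itemize}
\item[(i)] Write the system as $u=F(u)$ with $u=(x,y)$, and list its $2N+2$
unknowns in a suitable order. The increment of each component of $F$ is then
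controlled by the increments of the \emph{earlier} unknowns and by the duality
pairing $-\langle F(u)-F(\bar u),J(u-\bar u)\rangle$, where $J(x,y)=\pm(y,-x)$
(Lemma~\ref{lem:structure}).
\item[(ii)] For any Lipschitz map with this property, $(W-J)(u-F(u))$ is strongly
monotone in $u$, where $W=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots)$
and $\varepsilon$ is small. A small step against this vector field is therefore a
contraction (Lemma~\ref{lem:contraction}).
\end{itemize}
Table~\ref{tab:compare} shows what these replace.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\hline
Task & Zheng--Meng--Tang~\cite{ZMT} & Present proof\\
\hline
Auxiliary systems & Homotopy with source terms, a size normalization, and a lemma
that the hypotheses persist & None\\
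Decoupled equations & Forward and backward solvability and stability lemmas &
Replaced by a geometric series\\
Estimates & Duality, decoupled estimates, and absorption, uniformly along the
homotopy & Duality and inequality~\eqref{eq:key}\\
Existence & A chain of contractions, each calling the solution map of the preceding
stage & One explicit contraction\\
Second orientation & Conjugation of the coefficients & The sign of $J$\\
\hline
\end{tabular}
\end{table}

The individual devices are classical. The duality computation goes back
to~\cite{HP}, and the splitting of an increment into a Lipschitz part and a
dominated part is as in~\cite{Yu,NMLT,ZMT}. The contraction attached to a strongly
monotone Lipschitz map is Zarantonello's~\cite{Zar}. Testing an equation against a
linear image of the unknown is known as T-coercivity; see~\cite{BC}. Repairing a
degenerate dissipation by a hierarchy of small terms is the idea of
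hypocoercivity~\cite{Vil}, and Yong's bridges~\cite{Yong} already combine
$\langle x,y\rangle$ with weighted squares of $x$ and $y$ inside the continuation
method. Our contribution is to show that, for the present system, such a
combination makes the residual itself strongly monotone, so that continuation is
unnecessary.

Section~\ref{sec:formulation} fixes the setting, Section~\ref{sec:results} states
the theorem and the two lemmas, and Section~\ref{sec:proofs} proves them.
Sections~\ref{sec:scope} and~\ref{sec:conclusion} record limitations and
conclusions.

\section{System Formulation and Hypotheses}\label{sec:formulation}
The setting is that of~\cite{ZMT}. Let $N\ge1$ and $\mathbb T=\{0,\dots,N-1\}$.
On a complete probability space, let $(w_k)_{k\in\mathbb T}$ be real random
variables, $\cF_k$ the completion of $\sigma(w_0,\dots,w_k)$, and $\cF_{-1}$ the
completed trivial $\sigma$-algebra. Assume
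\[
\E[w_k\mid\cF_{k-1}]=0,\qquad \E[w_k^2\mid\cF_{k-1}]=1,\qquad k\in\mathbb T.
\]
We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L^2$ and of
products of $L^2$ spaces, so they include the expectation. Put
\[
H_k=L^2(\Omega,\cF_{k-1};\R^n)\quad(0\le k\le N),\qquad
H=(H_0\times\dots\times H_N)^2.
\]
Thus $H_0=\R^n$, and $H$ is the solution space
$N^2(\overline{\mathbb T};\R^{2n})$ of~\cite{ZMT}, with
$\|(x,y)\|^2=\E\sum_{k=0}^N(|x_k|^2+|y_k|^2)$. A hat denotes the difference of a
quantity at an unbarred and a barred argument.

\subsection{The coupled system}
For any $(x,y)\in H$ and $k\in\mathbb T$, set
\[
y'_{k+1}=\E[y_{k+1}\mid\cF_{k-1}],\qquad
z'_{k+1}=\E[y_{k+1}w_k\mid\cF_{k-1}],\qquad
\theta_k=(x_k,y'_{k+1},z'_{k+1}).
\]
The coefficients $\Lambda,\Phi,b,\sigma,f$ take values in $\R^n$. Square brackets
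indicate evaluation at a random variable and its mean:
\begin{gather*}
b_k[\Theta]=b(k,\Theta,\E\Theta),\qquad
\sigma_k[\Theta]=\sigma(k,\Theta,\E\Theta),\qquad
f_k[\Theta]=f(k+1,\Theta,\E\Theta),\\
\Phi[X]=\Phi(X,\E X),\qquad \Gamma_k=(f_k,b_k,\sigma_k).
\end{gather*}
The system is
\begin{equation}\label{eq:system}
\begin{cases}
x_{k+1}=b_k[\theta_k]+\sigma_k[\theta_k]w_k,\qquad y_k=-f_k[\theta_k],
\qquad k\in\mathbb T,\\
x_0=\Lambda(y_0),\qquad y_N=\Phi[x_N].
\end{cases}
\end{equation}

\begin{assumption}\label{ass:lip}
The coefficients are jointly measurable and $\Lambda$ is deterministic. At fixed
Euclidean arguments, $\Phi$ belongs to $H_N$, and $b(k,\cdot,\cdot)$,
$\sigma(k,\cdot,\cdot)$, $f(k+1,\cdot,\cdot)$ belong to $H_k$. There is $L>0$ such
that $\Lambda$ is $L$-Lipschitz and, outside one null set, each of the other
coefficients $h$ satisfies
$|h(p,q)-h(\bar p,\bar q)|\le L(|\wh p|+|\wh q|)$ for all arguments.
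\end{assumption}

Approximation by simple random variables gives measurability of the bracketed
maps, and $|\E\wh\Theta|\le\|\wh\Theta\|$ bounds their increments. Hence
\begin{equation}\label{eq:lift}
b_k,\sigma_k,f_k:H_k^3\to H_k\quad\text{and}\quad\Phi[\cdot]:H_N\to H_N
\quad\text{are $2L$-Lipschitz.}
\end{equation}

Let $X^{(1)}=X-\E X$ and $X^{(2)}=\E X$. Given deterministic matrices of
compatible sizes, write
\begin{gather*}
\mathcal GX=GX^{(1)}+\widetilde GX^{(2)},\qquad
\mathcal A_kX=A_kX^{(1)}+\widetilde A_kX^{(2)},\\
\mathcal B_k(Y,Z)=B_kY^{(1)}+C_kZ^{(1)}+\widetilde B_kY^{(2)}+\widetilde C_kZ^{(2)}.
\end{gather*}

\begin{assumption}\label{ass:dm}
There are such matrices, a deterministic matrix $M$, constants $\mu,\nu$, and a
sign $s\in\{1,-1\}$ for which the following hold. Here $k\in\mathbb T$,
$y,\bar y\in\R^n$, and $\Theta=(X,Y,Z)$, $\bar\Theta=(\bar X,\bar Y,\bar Z)$ in
$L^2(\Omega;\R^{3n})$ are arbitrary.

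(i) Either $\mu>0=\nu$ (Case A) or $\nu>0=\mu$ (Case B).

(ii) (Domination) In Case A, for $h=b,\sigma$,
\[
|\Lambda(y)-\Lambda(\bar y)|\le\mu^{-1}|M\wh y|,\qquad
\|h_k[X,Y,Z]-h_k[X,\bar Y,\bar Z]\|\le\mu^{-1}\|\mathcal B_k(\wh Y,\wh Z)\|.
\]
In Case B,
\[
\|\Phi[X]-\Phi[\bar X]\|\le\nu^{-1}\|\mathcal G\wh X\|,\qquad
\|f_k[X,Y,Z]-f_k[\bar X,Y,Z]\|\le\nu^{-1}\|\mathcal A_k\wh X\|.
\]

(iii) (Monotonicity)
\begin{gather*}
s\langle\Lambda(y)-\Lambda(\bar y),\wh y\rangle\le-\mu|M\wh y|^2,\qquad
s\langle\Phi[X]-\Phi[\bar X],\wh X\rangle\ge\nu\|\mathcal G\wh X\|^2,\\
s\langle\Gamma_k[\Theta]-\Gamma_k[\bar\Theta],\wh\Theta\rangle
\le-\nu\|\mathcal A_k\wh X\|^2-\mu\|\mathcal B_k(\wh Y,\wh Z)\|^2.
\end{gather*}
\end{assumption}

The values $s=1$ and $s=-1$ are the two monotonicity alternatives of~\cite{ZMT}.
That paper has a fourth condition, which normalizes $\mu$ or $\nu$ against the
matrix norms. We do not need it.

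\section{Main Results}\label{sec:results}
\subsection{The solvability theorem}
The following is Theorem~1 of~\cite{ZMT}, with an explicit constant that does not
involve the matrices.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:dm} hold, and put
\begin{equation}\label{eq:constants}
\kappa=16L^2+4(\mu+\nu)^{-3},\qquad K=64(1+2\kappa)^{4N+4}.
\end{equation}
Then~\eqref{eq:system} has exactly one solution $(x,y)\in H$, and
\begin{equation}\label{eq:apriori}
\|(x,y)\|^2\le K\Bigl(|\Lambda(0)|^2+\|\Phi[0]\|^2
+\sum_{k\in\mathbb T}\|\Gamma_k[0]\|^2\Bigr).
\end{equation}
Moreover, let $(\bar x,\bar y)\in H$ solve~\eqref{eq:system} with other
coefficients $(\bar\Lambda,\bar\Phi,\bar\Gamma)$. Assume only that
\[
\xi=\bar\Lambda(\bar y_0)-\Lambda(\bar y_0)\in H_0,\quad
\eta=\bar\Phi[\bar x_N]-\Phi[\bar x_N]\in H_N,\quad
\rho_k=\bar\Gamma_k[\bar\theta_k]-\Gamma_k[\bar\theta_k]\in H_k^3.
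\]
Then
\begin{equation}\label{eq:stability}
\|(x-\bar x,y-\bar y)\|^2\le
K\Bigl(|\xi|^2+\|\eta\|^2+\sum_{k\in\mathbb T}\|\rho_k\|^2\Bigr).
\end{equation}
\end{theorem}

\subsection{A contraction principle and a triangular estimate}
The first lemma involves no probability.

\begin{lemma}\label{lem:contraction}
Let $V=V_1\oplus\dots\oplus V_m$ be an orthogonal sum of real Hilbert spaces, and
let $J$ be a linear operator on $V$ with $J^*=-J$ and $\|J\|\le1$. Let $F:V\to V$
be Lipschitz. For $u,\bar u\in V$ put $\wh F=F(u)-F(\bar u)$ and
$D=-\langle\wh F,J\wh u\rangle$. Suppose that, for some $\kappa>0$ and all
$u,\bar u$,
\begin{equation}\label{eq:triangular}
\|\wh F_j\|^2\le\kappa\Bigl(D+\sum_{i<j}\|\wh u_i\|^2\Bigr),\qquad j=1,\dots,m.
\end{equation}
Then $F$ has exactly one fixed point $u^*$, and
\begin{equation}\label{eq:error}
\|v-u^*\|\le8(1+2\kappa)^m\|v-F(v)\|\qquad\text{for every }v\in V.
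\end{equation}
\end{lemma}

To apply it, define $F=(F^x,F^y)$ at $u=(x,y)\in H$ by the right-hand sides
of~\eqref{eq:system}:
\begin{equation}\label{eq:F}
F^x_0=\Lambda(y_0),\quad F^x_{k+1}=b_k[\theta_k]+\sigma_k[\theta_k]w_k,\quad
F^y_k=-f_k[\theta_k],\quad F^y_N=\Phi[x_N].
\end{equation}
Let $J(x,y)=s(y,-x)$, which is a skew-adjoint isometry of $H$. Number the
$m=2N+2$ factors of $H$ in the order
\begin{equation}\label{eq:order}
\begin{aligned}
&x_0,\dots,x_N,\ y_N,\dots,y_0&&\text{in Case A},\\
&y_N,\dots,y_0,\ x_0,\dots,x_N&&\text{in Case B}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:structure}
Under Assumptions~\ref{ass:lip} and~\ref{ass:dm}, the map~\eqref{eq:F} is
Lipschitz from $H$ to $H$. With the order~\eqref{eq:order}, it
satisfies~\eqref{eq:triangular} for the constant $\kappa$ in~\eqref{eq:constants}.
\end{lemma}

The proof uses little about the form of the coefficients, which gives the
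following extension.

\begin{corollary}\label{cor:general}
Let $\Lambda:\R^n\to\R^n$ be $L$-Lipschitz, and let $b_k,\sigma_k,f_k,\Phi[\cdot]$
be arbitrary maps satisfying~\eqref{eq:lift}. Suppose that
Assumption~\ref{ass:dm}(i)--(iii) holds for arguments in their domains, with any
bounded linear operators between $L^2$ spaces as
$\mathcal G,\mathcal A_k,\mathcal B_k$. Then the conclusions of
Theorem~\ref{thm:main} hold.
\end{corollary}

Subject to these hypotheses, one may use bounded random matrices as
in~\cite{NMLT}. One may also let the coefficients depend on the whole law of
$\theta_k$ or $x_N$, Lipschitz continuously in the $2$-Wasserstein distance, since
that distance is at most the $L^2$ distance.

\subsection{A one-step example}
\begin{example}
Take $N=n=1$, $a\ge1$, $b_0[X,Y,Z]=-aY$, $\Phi[X]=aX$, and all other coefficients
zero. Case A holds with $s=1$, $\mu=1/a$, $B_0=\widetilde B_0=1$, and all other
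matrices zero. On the plane where $x_0=y_0=0$ and $x_1,y_1$ are deterministic, $F$
acts by $(x_1,y_1)\mapsto(-ay_1,ax_1)$. Its square is $-a^2$ times the identity
there, so $F$ itself is not a contraction in any norm. The pairing
$D=a\|\wh x_1\|^2+a\|\wh y'_1\|^2$ is not coercive either, since it omits
$\wh x_0$ and $\wh y_0$. This is why the proof combines weights with the pairing.
\end{example}

\section{Proofs and Contraction Construction}\label{sec:proofs}
\subsection{Proof of the contraction principle}
\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
\emph{Step 1: strong monotonicity.}
Put $R(u)=u-F(u)$, $\varepsilon=1/(1+2\kappa)$, and $(Wu)_j=\varepsilon^ju_j$.
The case $j=1$ of~\eqref{eq:triangular} shows that $D\ge0$. Multiply
\eqref{eq:triangular} by $\varepsilon^j$ and sum over $j$. Since
$\kappa\sum_{j>i}\varepsilon^j\le\varepsilon^i/2$ for every $i\ge0$,
\[
\langle W\wh F,\wh F\rangle\le\tfrac12D+\tfrac12\langle W\wh u,\wh u\rangle.
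\]
Using $2\langle\wh F,W\wh u\rangle\le\langle W\wh F,\wh F\rangle
+\langle W\wh u,\wh u\rangle$, we obtain
\[
\langle\wh R,W\wh u\rangle
\ge\tfrac12\langle W\wh u,\wh u\rangle-\tfrac12\langle W\wh F,\wh F\rangle
\ge\tfrac14\langle W\wh u,\wh u\rangle-\tfrac14D.
\]
Also $\langle\wh R,J\wh u\rangle=D$, because $\langle\wh u,J\wh u\rangle=0$.
Adding the two relations gives
\begin{equation}\label{eq:key}
\langle\wh R,(W+J)\wh u\rangle\ge\gamma\|\wh u\|^2,\qquad
\gamma=\varepsilon^m/4.
\end{equation}

\emph{Step 2: contraction.}
Let $P(u)=(W-J)R(u)$, and let $\lambda>\gamma$ be a Lipschitz constant for $P$.
As $(W+J)^*=W-J$, inequality~\eqref{eq:key} says that
$\langle\wh P,\wh u\rangle\ge\gamma\|\wh u\|^2$. With $\tau=\gamma/\lambda^2$,
\[
\|\wh u-\tau\wh P\|^2\le(1-2\tau\gamma+\tau^2\lambda^2)\|\wh u\|^2
=(1-\gamma^2/\lambda^2)\|\wh u\|^2.
\]
By Banach's theorem, $u\mapsto u-\tau P(u)$ has exactly one fixed point $u^*$,
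which is the only zero of $P$. The operator $W-J$ is injective, since
$\langle(W-J)r,r\rangle=\langle Wr,r\rangle>0$ for $r\ne0$. Hence $u^*$ is the
only zero of $R$. Finally, apply~\eqref{eq:key} to the pair $(v,u^*)$ and use
$\|W+J\|\le2$. This gives $\gamma\|v-u^*\|\le2\|R(v)\|$, which
is~\eqref{eq:error}.
\end{proof}

\subsection{Proof of the triangular estimate}
\begin{proof}[Proof of Lemma~\ref{lem:structure}]
\emph{Step 1: Lipschitz bounds.}
Let $\beta,\chi\in H_k$ and $y_{k+1}\in H_{k+1}$. Conditional Cauchy--Schwarz
gives $y'_{k+1},z'_{k+1}\in H_k$. Conditioning on $\cF_{k-1}$ gives first
$\|\chi w_k\|=\|\chi\|$, so that all products below are integrable, and then
\begin{equation}\label{eq:isometry}
\|\beta+\chi w_k\|^2=\|\beta\|^2+\|\chi\|^2,\qquad
\langle\beta+\chi w_k,y_{k+1}\rangle
=\langle\beta,y'_{k+1}\rangle+\langle\chi,z'_{k+1}\rangle.
\end{equation}
Thus $y_{k+1}\mapsto(y'_{k+1},z'_{k+1})$ is the adjoint of an isometry and has
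norm at most one. Together with~\eqref{eq:lift}, this shows that $F$ maps $H$ into
$H$ and that, for any $u,\bar u\in H$ and $k\in\mathbb T$,
\begin{align}
\|\wh F^x_0\|^2&\le L^2\|\wh y_0\|^2,&
\|\wh F^x_{k+1}\|^2&\le8L^2\bigl(\|\wh x_k\|^2+\|\wh y_{k+1}\|^2\bigr),
\label{eq:lipx}\\
\|\wh F^y_N\|^2&\le4L^2\|\wh x_N\|^2,&
\|\wh F^y_k\|^2&\le4L^2\bigl(\|\wh x_k\|^2+\|\wh y_{k+1}\|^2\bigr).
\label{eq:lipy}
\end{align}
In particular $F$ is Lipschitz.

\emph{Step 2: duality.}
Expand $D=-s\langle\wh F^x,\wh y\rangle+s\langle\wh F^y,\wh x\rangle$
by~\eqref{eq:isometry} and apply Assumption~\ref{ass:dm}(iii):
\begin{align*}
D&=-s\langle\wh\Lambda,\wh y_0\rangle+s\langle\wh\Phi,\wh x_N\rangle
-s\sum_{k\in\mathbb T}\langle\wh\Gamma_k,\wh\theta_k\rangle\\
&\ge\mu\Bigl(|M\wh y_0|^2
+\sum_{k\in\mathbb T}\|\mathcal B_k(\wh y'_{k+1},\wh z'_{k+1})\|^2\Bigr)
+\nu\Bigl(\|\mathcal G\wh x_N\|^2
+\sum_{k\in\mathbb T}\|\mathcal A_k\wh x_k\|^2\Bigr).
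\end{align*}
So $D\ge0$. In the case that applies, each right-hand side in
Assumption~\ref{ass:dm}(ii), evaluated at these increments, is at most
$d:=\bigl((\mu+\nu)^{-3}D\bigr)^{1/2}$.

\emph{Step 3: domination.}
In Case A, pass from $\theta_k$ to $\bar\theta_k$ through
$(\bar x_k,y'_{k+1},z'_{k+1})$. The first change is bounded by~\eqref{eq:lift} and
the second by domination, so $\|\wh h_k\|\le2L\|\wh x_k\|+d$ for $h=b,\sigma$.
Together with the domination of $\Lambda$, this yields
\[
\|\wh F^x_0\|^2\le d^2,\qquad
\|\wh F^x_{k+1}\|^2\le16L^2\|\wh x_k\|^2+4d^2.
\]
These bounds and~\eqref{eq:lipy} give~\eqref{eq:triangular} for the order
$x_0,\dots,x_N,y_N,\dots,y_0$.

In Case B, use the same intermediate point. Now the first change in $f_k$ is
dominated, so $\|\wh f_k\|\le d+2L\|\wh y_{k+1}\|$. Together with the domination
of $\Phi$, this yields
\[
\|\wh F^y_N\|^2\le d^2,\qquad
\|\wh F^y_k\|^2\le8L^2\|\wh y_{k+1}\|^2+2d^2.
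\]
These bounds and~\eqref{eq:lipx} give~\eqref{eq:triangular} for the order
$y_N,\dots,y_0,x_0,\dots,x_N$.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:general}]
The solutions of~\eqref{eq:system} in $H$ are the fixed points of $F$. By the two
lemmas there is exactly one, $(x,y)$, and
\[
\|v-(x,y)\|^2\le K\|v-F(v)\|^2\qquad\text{for all }v\in H.
\]
Taking $v=0$ and computing $\|F(0)\|^2$ by~\eqref{eq:isometry}
gives~\eqref{eq:apriori}. Next take $v=(\bar x,\bar y)$ and write
$\rho_k=(\rho_k^f,\rho_k^b,\rho_k^\sigma)$. Since $v$ solves the barred system,
the components of $v-F(v)$ are
\[
\xi,\qquad \rho_k^b+\rho_k^\sigma w_k,\qquad-\rho_k^f,\qquad\eta
\qquad(k\in\mathbb T).
\]
By~\eqref{eq:isometry}, their squared norms add up to
$|\xi|^2+\|\eta\|^2+\sum_k\|\rho_k\|^2$. This proves~\eqref{eq:stability}.

The coefficients entered only through the Lipschitz bound on $\Lambda$,
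property~\eqref{eq:lift}, and Assumption~\ref{ass:dm} at adapted arguments. The
form of $\mathcal G,\mathcal A_k,\mathcal B_k$ was never used. The same argument
therefore proves the corollary.
\end{proof}

\section{Scope and Limitations}\label{sec:scope}
\emph{Sufficient conditions.} As in~\cite{ZMT}, the hypotheses are sufficient for
solvability, and we make no claim about necessity.

\emph{Size of the constants.} The constant $K$ is exponential in $N$, is unbounded
as $\mu+\nu\downarrow0$, and has not been optimized. Under the hypotheses of
Theorem~\ref{thm:main}, the iteration $u\mapsto u-\tau(W-J)(u-F(u))$ converges
geometrically from any point of $H$, with one evaluation of $F$ per step. The
guaranteed rate deteriorates exponentially in $N$, so we do not propose it as an
efficient algorithm.

\emph{Discrete time and finite horizon.} The proof uses that the residual is
Lipschitz on $H$ and that there are finitely many weights. It does not cover
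continuous-time or infinite-horizon systems.

\section{Conclusion}\label{sec:conclusion}
For a finite-horizon mean-field FBS$\Delta$E with Lipschitz coefficients,
domination and monotonicity make the system triangular up to an error bounded by
the duality pairing. Geometric weights handle the triangular part, and the
skew-symmetric part of the multiplier pays for the error. The resulting
inequality~\eqref{eq:key} yields the existence, uniqueness, a priori bound, and
stability asserted in~\cite{ZMT}, with Banach's fixed point theorem as the only
existence result invoked.

\begin{thebibliography}{99}\small
\bibitem{BC} M. Barr\'e, P. Ciarlet, The T-coercivity approach for mixed problems,
\emph{C. R. Math.} 362 (2024) 1051--1088.
\bibitem{CZ} R. Chen, Q. Zhang, Fully coupled nonlinear forward-backward
stochastic difference equations: spectral contraction and infinite-horizon maximum
principle, arXiv:2609.11354.
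\bibitem{HP} Y. Hu, S. Peng, Solution of forward-backward stochastic differential
equations, \emph{Probab. Theory Related Fields} 103 (1995) 273--283.
\bibitem{JL} S. Ji, H. Liu, Solvability of one kind of forward-backward stochastic
difference equations, arXiv:1901.02143.
\bibitem{Key} M. Keyworth, A class of coupled forward-backward systems under
general filtrations, arXiv:2611.27662.
\bibitem{MLM} X. Ma, X. Li, Q. Meng, Infinite horizon fully coupled nonlinear
forward-backward stochastic difference equations and their application to LQ
optimal control problems, arXiv:2501.04603.
\bibitem{Mey} C. Meynard, Extragradient methods for mean field games of controls
and mean field type FBSDEs, arXiv:2602.14621.
\bibitem{NMLT} Z. Niu, Q. Meng, X. Li, M. Tang, Fully coupled nonlinear
FBS$\Delta$Es: solvability and LQ control insights, arXiv:2410.01749.
\bibitem{PT} E. Pardoux, S. Tang, Forward-backward stochastic differential
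equations and quasilinear parabolic PDEs, \emph{Probab. Theory Related Fields} 114
(1999) 123--150.
\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic
differential equations and applications to optimal control, \emph{SIAM J. Control
Optim.} 37 (1999) 825--843.
\bibitem{RSZ} C. Reisinger, W. Stockinger, Y. Zhang, A posteriori error estimates
for fully coupled McKean--Vlasov forward-backward SDEs, arXiv:2007.07731.
\bibitem{TY} R. Tian, Z. Yu, Mean-field type FBSDEs under domination-monotonicity
conditions and application to LQ problems, \emph{SIAM J. Control Optim.} 61 (2023)
22--46.
\bibitem{Vil} C. Villani, Hypocoercivity, \emph{Mem. Amer. Math. Soc.} 202 (2009),
no.~950.
\bibitem{Wang} D. Wang, Solution to a McKean--Vlasov forward-backward stochastic
difference equation and applications to optimal control with law-delay,
arXiv:2608.26424.
\bibitem{Yong} J. Yong, Finding adapted solutions of forward-backward stochastic
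differential equations: method of continuation, \emph{Probab. Theory Related
Fields} 107 (1997) 537--572.
\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a
domination-monotonicity framework, \emph{Appl. Math. Optim.} 85 (2022), Paper
No.~5.
\bibitem{Zar} E. H. Zarantonello, Solving functional equations by contractive
averaging, Technical Report 160, Mathematics Research Center, University of
Wisconsin, 1960.
\bibitem{ZMT} Y. Zheng, Q. Meng, M. Tang, Fully coupled nonlinear mean-field
FBS$\Delta$Es: solvability and an LQ buffer-adjustment illustration,
arXiv:2610.02467.
\end{thebibliography}

\end{document}
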